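# Universality and length of parameter randomization for noncommuting quantum variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which operators are ordered products of classical characteristic functions of quadratures (real linear combinations of positions and momenta), and how many factors are needed. Such products underlie the parameter randomization technique of Vladimirov, Petersen and James, where each factor corresponds to an independent classical random variable. For $n=2\nu$ canonical variables, we prove that every operator with a Schwartz kernel is exactly a nonnegative multiple of such a product of $n+9$ factors. The quadratures do not depend on the operator. The count is optimal up to an additive constant, since the vacuum projection needs at least $n+3$ factors. Some regularity is necessary: the Weyl transform of an integrable function may admit no finite product. For the bounded quadratic-exponential function $e^{-X^{\rm T}\Pi X}$, with $\Pi\succ0$ having equal symplectic eigenvalues, the least number of *Gaussian* random variables is exactly $3\nu$. For $\nu\ge10$, a shortest randomization of this Gaussian operator is therefore necessarily non-Gaussian.

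## 1 Introduction

Moments of noncommuting quantum variables cannot, in general, be computed from a joint probability distribution. Some of them can nevertheless be turned into classical averages. Vladimirov, Petersen and James [1] do this by substituting independent classical random variables $\omega_k$ for the parameters in an ordered product of one-parameter Weyl operators $e^{i\omega_kZ_k}$. Averaging produces the operator

$$\varphi_1(Z_1)\cdots\varphi_m(Z_m),\tag{1.1}$$

where $\varphi_k$ is the characteristic function of $\omega_k$. Its quantum expectation is a classical average involving the quasi-characteristic function of the state. In its moment-generating version, the technique expresses a quadratic-exponential functional of $\nu$ modes through $3\nu$ Gaussian random variables.

The form (1.1) looks very restrictive, and for commuting variables it is. A product of characteristic functions of linear forms is positive definite, and its zero set is a union of hyperplanes. By Cramér's theorem [2], it is Gaussian only if all its factors are.

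We show that the canonical commutation relations (CCRs) remove these restrictions. With $n=2\nu$, the results are as follows.

* Every operator whose kernel has enough smoothness and decay, in particular every Schwartz kernel, is a nonnegative multiple of (1.1) with $m=n+9$ and fixed quadratures $Z_k$ (Theorem 1).
* The vacuum projection requires $m\ge n+3$, whatever quadratures are used (Theorem 2).
* There is a compact operator, the Weyl transform of an integrable function, for which no $m$ is sufficient (Theorem 3).
* For $e^{-X^{\rm T}\Pi X}$ with $\Pi\succ0$, Gaussian variables require $m\ge n+\kappa$, where $\kappa$ is the largest multiplicity of a symplectic eigenvalue of $\Pi$ (Theorem 4). Their worst-case number is thus exactly $3\nu$, while $2\nu+9$ general variables always suffice.

The exact factorizations closest to ours concern Gaussian operators. These include the three-factor formulas in [1, 3] and Bernier's splittings of semigroups with quadratic generators [4]. The later representation in [5] uses only $n$ Gaussian variables, but places them in a single exponential, so it is not of the form (1.1). In finite dimensions, Huhtanen and Perämäki [6] factor a matrix of order $N$ into $2N-1$ diagonal and circulant matrices, and there are unitary versions [7, 8]. In that setting, a parameter count forces the number of factors to grow with $N$. Here the space is infinite-dimensional, yet the number of factors is bounded, even though each factor is a positive definite function of one variable. In this respect, Theorem 1 resembles Kolmogorov's superposition theorem [9], which we do not use.

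Two ideas in the proof have predecessors. Making separated copies of a signal, masking them and recombining them is the principle of the optical matrix multiplier [10]. Dividing by a slowly decaying sum of approximate identities comes from Cohen's factorization theorem [11]. The work here lies in removing all cross terms exactly while keeping positivity and using only $n+O(1)$ factors.

Section 2 fixes the setting. Section 3 sums a series of kernels with $n+1$ factors, up to errors confined to prescribed gaps. Section 4 creates such gaps with four factors. Section 5 combines the two constructions. Section 6 gives the general lower bounds, Section 7 treats Gaussian randomization, and Section 8 concludes. Appendices A and B supply a series expansion and a family of weights.

## 2 Ordered products of characteristic functions

Let $q_k$ and $p_k=-i\partial_{x_k}$, $k=1,\dots,\nu$, be the positions and momenta on $L^2(\mathbb R^\nu)$. Put $n:=2\nu$ and $X:=[q_1,p_1,\dots,q_\nu,p_\nu]^{\rm T}$. The Weyl operators $\mathcal W_u:=e^{iu^{\rm T}X}$ satisfy

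$$\mathcal W_u\mathcal W_v=e^{iv^{\rm T}\Theta u}\mathcal W_{u+v},\qquad \Theta:=\tfrac12I_\nu\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}.\tag{2.1}$$

By the Stone–von Neumann theorem, any irreducible system with a nonsingular CCR matrix reduces to this one.

A *quadrature* is an operator $u^{\rm T}X$ with $u\in\mathbb R^n\setminus\{0\}$. Linear canonical transformations are unitarily implemented [12]. Hence every quadrature is unitarily equivalent to $q_1$, and every pair with commutator $i$ is unitarily equivalent to $(q_1,p_1)$.

A *randomization of length $m$* of an operator $A$ is a representation

$$A=c\,\varphi_1(Z_1)\cdots\varphi_m(Z_m),\qquad c\ge0,\tag{2.2}$$

where $Z_k=u_k^{\rm T}X$ are quadratures and $\varphi_k$ are the characteristic functions of independent real random variables $\omega_k$.

As in [1], let $M^\diamond$ be the symmetric matrix with the same diagonal and upper triangle as $M$. With $U:=[u_1,\dots,u_m]$, repeated use of (2.1) turns (2.2) into

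$$A=c\,\mathbf E_{\rm c}\Big(e^{-\frac i2\omega^{\rm T}(U^{\rm T}\Theta U)^\diamond\omega}\,\mathcal W_{U\omega}\Big),\tag{2.3}$$

where $\mathbf E_{\rm c}$ is the classical expectation. Thus $A$ is the Weyl transform $\int\mathcal W_u\,\mu(du)$ of a finite complex measure. This measure is unique. Indeed, for the vacuum vector $\Omega$,

$$\langle\Omega,\mathcal W_v^\dagger A\mathcal W_v\Omega\rangle=\int e^{2iv^{\rm T}\Theta u-|u|^2/4}\mu(du),\qquad v\in\mathbb R^n.$$

Let $\mathcal P$ be the cone of functions $\widehat\mu(t)=\int e^{ist}\mu(ds)$, where $\mu$ is a finite positive measure on $\mathbb R$. It is closed under complex conjugation. To obtain (2.2), it suffices to find factors in $\mathcal P$ and normalize them. A function $g$ is called *Hermitian* if $g(-t)=\overline{g(t)}$.

We identify an integral operator with its kernel $K(x,y)$, a function on $\mathbb R^n$. Put

$$\sigma:=\frac1{n+1},\qquad r:=(n+1)^2,$$

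and let $\mathcal K$ consist of the kernels $K\in C^r(\mathbb R^n)$ for which

$$[K]:=\int_{\mathbb R^n}\Big(\max_{|\beta|\le r}\ \sup_{|\xi'-\xi|\le1}|\partial^\beta K(\xi')|\Big)^\sigma d\xi<\infty.\tag{2.4}$$

This holds if the derivatives up to order $r$ are $O(|\xi|^{-r})$. In particular, $\mathcal K$ contains the Schwartz kernels.

The functional $[\,\cdot\,]$ is subadditive, is invariant under translations and adjoints, and satisfies

$$[cK]=|c|^\sigma[K],\qquad \|K\|_{C^r}^\sigma+\|K\|_{L^2}^\sigma\le C[K].\tag{2.5}$$

By Fatou's lemma, $\mathcal K$ is complete in the metric $[K-K']$.

We single out the conjugate pair

$$Q:=\sum_{k=1}^\nu3^{k-1}q_k,\qquad P:=p_1,$$

and write $t=t(x):=\sum_k3^{k-1}x_k$. The kernel of $f(Q)K$ is $f(t)K$, abbreviated to $fK$. The kernel of $e^{iaP}K$ is denoted by $\tau_aK$ and is obtained by replacing $x_1$ with $x_1+a$. Hence $\tau_a(fK)=f(\cdot+a)\tau_aK$.

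The Leibniz rule gives $[fK]\le C\|f\|_{C^r}^\sigma[K]$. By dominated convergence, for any $K\in\mathcal K$,

$$\sup_R\|f_R\|_{C^r}<\infty\ \text{ and }\ f_R\to0\text{ in }C^r_{\rm loc}\quad\Longrightarrow\quad[f_RK]\to0.\tag{2.6}$$

## 3 Summation of kernels by a chain of quadratures

For $R,L>0$, consider the system of gaps

$$G(R,L):=\bigcup_{d\in\mathbb Z,\ 1\le|d|\le3^\nu}[dR-L,\,dR+L].$$

A set $\mathcal Z\subset\mathbb R$ is called *ample* if, for every $L$, it contains $G(R,L)$ for some $R$. Put

$$Y_k:=p_{k+1}-p_k,\qquad k=0,\dots,\nu,\qquad p_0:=p_{\nu+1}:=0.$$

**Lemma 1.** *For any $K\in\mathcal K$ and any ample set $\mathcal Z$, there are $\widehat\mu_0,\dots,\widehat\mu_\nu,v_1,\dots,v_\nu\in\mathcal P$ such that*

$$B:=\widehat\mu_0(Y_0)\,v_1(q_1)\,\widehat\mu_1(Y_1)\cdots v_\nu(q_\nu)\,\widehat\mu_\nu(Y_\nu)\tag{3.1}$$

*satisfies $f(Q)Bg(Q)=f(Q)Kg(Q)$ for all bounded Borel functions $f,g$ vanishing on $\mathcal Z$.*

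*Proof.* For arbitrary finite measures $\mu_k$ and bounded functions $v_k$, the operator (3.1) acts as

$$(B\psi)(x)=\int\prod_{k=1}^\nu v_k(z_k)\,\psi(y)\prod_{k=0}^\nu\mu_k(ds_k),\qquad z_k=x_k+s_{k-1}=y_k+s_k.\tag{3.2}$$

This has two consequences. First, $B$ does not change when all the measures $\mu_k$ and all the functions $v_k$ are translated by the same amount. Second, if $\mu_0=\delta_0$ and $\mu_k(ds)=h_k(s)\,ds$ for $k\ge1$, then $B$ has the kernel $\prod_{k=1}^\nu h_k(s_k)v_k(z_k)$, where

$$s_k=\sum_{l\le k}(x_l-y_l),\qquad z_k=x_k+s_{k-1}.$$

The variables $s_1,\dots,s_\nu,z_1,\dots,z_\nu$ are linear coordinates on $\mathbb R^n$.

Lemma 3 of Appendix A gives

$$K=\sum_{j\ge1}a_j^{n+1}\prod_{k=1}^\nu h_{kj}(s_k)v_{kj}(z_k),\qquad a_j\ge0,\quad\sum_ja_j<\infty.\tag{3.3}$$

Here $0\le h_{kj}\le1$, $\|v_{kj}\|_{C^2}\le1$, and each of these functions is supported in an interval of length 2. Let $b_J\ge1$ be such that all the supports with $j\le J$ lie in $[-b_J,b_J]$. Choose $R_1,R_2,\dots>0$ successively so that

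$$G(R_J,L_J)\subset\mathcal Z,\qquad L_J:=3^\nu\Big(b_J+\sum_{j<J}R_j\Big).$$

For $k=1,\dots,\nu$, define

$$\mu_0:=\sum_ja_j\delta_{R_j},\qquad\mu_k(ds):=\sum_ja_jh_{kj}(s-R_j)\,ds,$$

$$v_k(z):=C_0e^{-|z|}(1-|z|)_++\sum_ja_j\Big(v_{kj}(z-R_j)+\overline{v_{kj}(-z-R_j)}\Big).\tag{3.4}$$

The measures are positive and finite. The sum in (3.4) has a real Fourier transform, bounded in modulus by $C/(1+\omega^2)$. The transform of $e^{-|z|}(1-|z|)_+$ is proportional to the convolution of the Cauchy and Fejér densities, so it is bounded below by a positive multiple of $1/(1+\omega^2)$. Hence $v_k\in\mathcal P$ for large $C_0$.

Expand (3.1) by multilinearity. The series converges absolutely in operator norm. Its terms are labelled by indices $j_0,\dots,j_\nu\ge1$ for the measures and $l_1,\dots,l_\nu\in\mathbb Z$ for the functions. The label $0$ refers to the first summand of (3.4), and $-j$ to the $j$th reflected summand. Put $R_0:=0$ and $R_{-j}:=-R_j$.

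Fix a term, and let $J$ be the largest modulus of its labels. Put $\alpha_k:=1$ if $j_k=J$, and $\beta_k:=\pm1$ if $l_k=\pm J$. In all other cases these numbers are zero. On the support of the integrand in (3.2), we have $|s_k-R_{j_k}|\le b_J$ and $|z_k-R_{l_k}|\le b_J$. Therefore

$$|t(x)-dR_J|\le L_J,\qquad|t(y)-d'R_J|\le L_J,$$

where

$$d:=\sum_{k=1}^\nu3^{k-1}(\beta_k-\alpha_{k-1}),\qquad d':=\sum_{k=1}^\nu3^{k-1}(\beta_k-\alpha_k),\qquad|d|,|d'|<3^\nu.$$

If $d\ne0$, then $t(x)\in\mathcal Z$, and $f(Q)$ annihilates the term. If $d'\ne0$, then $g(Q)$ does.

Suppose $d=d'=0$. All the digits in these two sums have modulus at most 2, and a lowest nonzero digit would have to be divisible by 3. So all the digits vanish, which means

$$\alpha_0=\beta_1=\alpha_1=\dots=\beta_\nu=\alpha_\nu.$$

At least one of these numbers is nonzero, so all the labels equal $J$. By the two consequences of (3.2), the term with these labels is the $J$th summand of (3.3). Summation over $J$ completes the proof. ∎

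## 4 Creating gaps by four factors

To apply Lemma 1, we need to extract from $K$ a factor that vanishes on an ample set. If $K$ has dense range, this factor cannot be the outermost one, and we place three others in front of it. The part of the kernel lying in a gap is cancelled and stored far away. This brings a much smaller tail into the gap, and the operation is repeated.

**Lemma 2.** *Let $K\in\mathcal K$, and let $\mathcal R\subset(0,\infty)$ be unbounded. There exist $f_1,\dots,f_4\in\mathcal P$, a kernel $\widetilde K\in\mathcal K$ and a strictly increasing unbounded sequence $\rho_l\in\mathcal R$ such that*

$$K=f_1(P)f_2(Q)f_3(P)f_4(Q)\widetilde K,\qquad f_4=0\ \text{ on }\bigcup_{l\ge1}G(\rho_l,l).\tag{4.1}$$

*Proof.* Let $w$ be the weight associated with $K$ by Lemma 4 of Appendix B. We refer to its properties as (i)–(iv) and use the norm $\|\cdot\|_*$ defined there.

**Step 1: the induction hypothesis.** At stage $l\ge0$, we have the following objects.

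* Finite sums $\Gamma=I-\sum_a\gamma_a\tau_a$ and $\Delta=I-\sum_b\mu_b\tau_b$ with $\gamma_a,\mu_b>0$. Each has $M$ terms, counting $I$.
* A nowhere vanishing Hermitian function $\chi$ with $\chi-1\in C_c^\infty(\mathbb R\setminus\{0\})$. We put $f:=w/\chi$ and $S:=f^{-1}\Delta K$. By (iii), $S\in\mathcal K$.
* The compact set $G_l:=\bigcup_{1\le k\le l}G(\rho_k,k)$.
* Functions $c_1,\dots,c_N\in C_c^r(\mathbb R)$ and real numbers $d_1,\dots,d_N$, with $N\ge1$, such that

$$\Gamma S=\sum_{j=1}^Nc_j\tau_{d_j}K\quad\text{for }t\in G_l,\qquad N\sum_{j=1}^N[c_j\tau_{d_j}K]<4^{-l}.\tag{4.2}$$

Initially $\Gamma=\Delta=I$, $\chi=1$, $G_0=\emptyset$, $N=1$, $c_1=0$ and $d_1=0$. Objects at the next stage carry the superscript $+$.

**Step 2: the new factors.** Define $N^+$ and $\gamma\in(0,1)$ by

$$N^+:=N+2(M+N)^2,\qquad N\gamma^\sigma=2^{-l-2}.\tag{4.3}$$

Fix $\theta\in C_c^\infty(\mathbb R)$ equal to 1 on $G_l$. Choose $\epsilon>0$ and nowhere vanishing functions $\eta_j$, with $\eta_j-\epsilon\in C_c^\infty$, so close to $-c_j$ in $C^r$ that

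$$N\sum_j[\eta_j\tau_{d_j}K]<4^{-l},\qquad N^+\sum_j[\theta(c_j+\eta_j)\tau_{d_j}K]<4^{-l-1}.\tag{4.4}$$

To do so, approximate $-c_j$ by $\tilde c_j\in C_c^\infty$, take $\epsilon$ small, and put $\eta_j:=\epsilon+\zeta\tilde c_j$ with $\zeta\in\mathbb C$ close to 1. The ranges of the $\tilde c_j$ have zero area, so $-\epsilon/\zeta$ can be kept outside them.

With these choices fixed, let $R\to\infty$, and define $\mu_j:=\epsilon w(jR)/\gamma$ and

$$\Gamma^+:=\Gamma-\gamma\sum_{j=1}^N\tau_{jR},\qquad\Delta^+:=\Delta-\sum_{j=1}^N\mu_j\tau_{d_j-jR},$$

$$\chi^+(t):=\chi(t)+\frac1\epsilon\sum_{j=1}^N\Big(\eta_j(t-jR)+\overline{\eta_j(-t-jR)}-2\epsilon\Big).$$

For large $R$, the modifications near the points $\pm jR$ have disjoint supports, which avoid the origin and the support of $\chi-1$. Thus $\chi^+$ has the required properties and is bounded in $C^r$ uniformly in $R$. Since $w$ vanishes at infinity, (i) gives

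$$\mu_j\to0,\qquad\|f^+-f\|_*\to0.$$

Consider the functions

$$E_j(t):=\frac{\gamma\mu_j}{f^+(t+jR)}=\frac{w(jR)}{w(t+jR)}\,\epsilon\chi^+(t+jR).$$

By (i), $E_j\to\eta_j$ in $C^r_{\rm loc}$. By (i) and (ii), $wE_j$ is bounded in $C^r$. Applying (2.6) to the multiplier $w(E_j-\eta_j)$ and the kernel $w^{-1}\tau_{d_j}K$, we obtain

$$E_j\tau_{d_j}K\to\eta_j\tau_{d_j}K\quad\text{in }\mathcal K.\tag{4.5}$$

Now

$$S^+-S=(\chi^+-\chi)\,w^{-1}\Delta K-\frac1\gamma\sum_j\tau_{-jR}\big(E_j\tau_{d_j}K\big).$$

The first summand tends to zero by (2.6). Hence (4.3)–(4.5) give

$$\limsup_{R\to\infty}[S^+-S]\le\gamma^{-\sigma}\sum_j[\eta_j\tau_{d_j}K]<2^{2-l}.$$

For all large $R$, we therefore have

$$\sum_{j=1}^N\mu_j\le2^{-l-2},\qquad\|f^+-f\|_*\le2^{-l-1},\qquad[S^+-S]\le2^{2-l}.\tag{4.6}$$

**Step 3: the residual in the old gaps.** The kernel $\Gamma^+S^+$ is a combination, with bounded scalar coefficients, of $(M+N)^2$ terms

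$$\frac{\tau_{a+b}K}{f^+(t+a)},\tag{4.7}$$

where $a$ is a shift in $\Gamma^+$ and $b$ is a shift in $\Delta^+$. There are three types.

(a) Both shifts are old. For large $R$ and $t\in G_l$, we have $f^+(t+a)=f(t+a)$. These terms add up to $\sum_jc_j\tau_{d_j}K$ there.

(b) The shifts are $a=jR$ and $b=d_j-jR$ with the same $j$. With its coefficient, the term is $E_j\tau_{d_j}K$.

(c) In every other case, $d:=a+b$ satisfies $|d|\ge R/2$ and $|a|\le NR$ for large $R$. After multiplication by $\theta$, the term (4.7) becomes

$$\theta(t)\,\chi^+(t+a)\,\frac{w(t+d)}{w(t+a)}\ \tau_d(w^{-1}K).$$

The multiplier has fixed compact support. It is bounded in $C^r$ by (i), the monotonicity of $w$ and the doubling inequality in (ii). After translation by $-d$, (2.6) shows that the term tends to zero in $\mathcal K$.

Thus, for $t\in G_l$, the kernel $\Gamma^+S^+$ equals $\sum_j\theta(c_j+E_j)\tau_{d_j}K$ plus the terms of type (c) multiplied by $\theta$. This is a sum of the form in (4.2), with at most $N+(M+N)^2$ terms. By (4.4) and (4.5), the sum of their values of $[\,\cdot\,]$ is less than $4^{-l-1}/N^+$ for large $R$. Fix such an $R$, also satisfying (4.6).

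**Step 4: new gaps.** Take $\vartheta\in C_c^\infty$ equal to 1 on $[-l-1,l+1]$, and put

$$\theta_\rho:=\sum_{1\le|d|\le3^\nu}\vartheta(\cdot-d\rho).$$

For large $\rho$, this function equals 1 on $G(\rho,l+1)$, and its support is disjoint from that of $\theta$. Each of the now fixed kernels (4.7) lies in $\mathcal K$, so its product with $\theta_\rho$ tends to zero in $\mathcal K$ as $\rho\to\infty$.

Choose a large $\rho_{l+1}\in\mathcal R$, exceeding the previous choices by at least 1. Append these $(M+N)^2$ products, with their coefficients, to the sum of Step 3. After padding with zero terms, we obtain (4.2) at stage $l+1$ with $N^+$ terms.

**Step 5: passage to the limit.** By (4.3) and (4.6), the operators $\Gamma$ and $\Delta$ converge to

$$\Gamma_\infty=I-g_1(P),\qquad\Delta_\infty=I-g_2(P),$$

where $g_1,g_2\in\mathcal P$ and $g_1(0),g_2(0)\le\frac12$. The geometric series shows that $f_1:=1/(1-g_2)$ and $f_3:=1/(1-g_1)$ belong to $\mathcal P$.

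By (4.6) and (iv), the functions $f$ converge uniformly to some $f_2\in\mathcal P$. Also by (4.6), the kernels $S$ converge in $\mathcal K$ to some $S_\infty$. The identity $fS=\Delta K$ passes to the limit.

Put $K_*:=\Gamma_\infty S_\infty$. This kernel lies in $\mathcal K$, because the $\sigma$th powers of the coefficients of $\Gamma_\infty$ are summable by (4.3). We obtain

$$K=f_1(P)f_2(Q)f_3(P)K_*.$$

Moreover, $K_*$ is the uniform limit of the kernels $\Gamma S$. By (2.5) and (4.2), it vanishes for $t\in G(\rho_l,l)$, for every $l$.

**Step 6: the fourth factor.** Let $w_*$ be the weight associated with $K_*$ by Lemma 4. Take real even smooth functions $\vartheta_l$ equal to 1 on $[-l,l]$ and supported in $[-l-1,l+1]$. For indices $k_l\ge l+1$, put

$$\theta_l:=\sum_{1\le|d|\le3^\nu}\vartheta_l(\cdot-d\rho_{k_l}).$$

If $k_l$ increases fast enough, all these translates have disjoint supports away from the origin, and $\sum_l\|w_*\theta_l\|_*\le1$ by (i). Then

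$$f_4:=w_*\Big(1-\sum_l\theta_l\Big)$$

belongs to $\mathcal P$ by (iv), and it vanishes on every $G(\rho_{k_l},l)$. Since $\theta_lK_*=0$, we have $K_*=f_4\widetilde K$ with $\widetilde K:=w_*^{-1}K_*\in\mathcal K$. Renaming $\rho_{k_l}$ as $\rho_l$ gives (4.1). ∎

## 5 Parameter randomization of operators with regular kernels

**Theorem 1.** *Every operator on $L^2(\mathbb R^\nu)$ with a kernel in $\mathcal K$, in particular with a Schwartz kernel, has a randomization of length $n+9$ along the fixed sequence of quadratures*

$$P,\,Q,\,P,\,Q,\quad Y_0,\,q_1,\,Y_1,\,\dots,\,q_\nu,\,Y_\nu,\quad Q,\,P,\,Q,\,P.\tag{5.1}$$

*If the kernel also has compact support, the first three and the last three quadratures can be omitted, which gives length $n+3$.*

*Proof.* Apply Lemma 2 to the kernel $K$ to obtain (4.1). Apply it again to $\widetilde K^\dagger$, with $\mathcal R:=\{\rho_l\}$. This gives

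$$\widetilde K^\dagger=g_1(P)g_2(Q)g_3(P)g_4(Q)K_0^\dagger,\qquad g_k\in\mathcal P,\quad K_0\in\mathcal K,$$

where $g_4$ vanishes on the sets $G(\rho_l',l)$ for a subsequence $\rho_l'$. The $l$th member of a subsequence has index at least $l$, so $f_4$ vanishes on these sets too. Their union is ample.

By Lemma 1, we can replace $K_0$ with a product $B$ of the form (3.1):

$$K=f_1(P)f_2(Q)f_3(P)f_4(Q)\ B\ \overline{g_4}(Q)\,\overline{g_3}(P)\,\overline{g_2}(Q)\,\overline{g_1}(P).$$

There are $4+(n+1)+4$ factors, all from $\mathcal P$.

Now suppose $K$ has compact support. Let $f:=\vartheta*\vartheta$, where $\vartheta\in C_c^\infty$ is even, nonnegative, and positive on a large interval around the origin. Then $f\in\mathcal P$, its zero set is ample, and $K=f(Q)K_0f(Q)$ with $K_0\in C_c^r$. Lemma 1 applies directly. ∎

For one mode, Theorem 1 says that every operator with a Schwartz kernel is a multiple of a product of eleven characteristic functions, evaluated alternately at momentum and position.

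The theorem also extends the averaging formula of [1, Theorem 1] to all operators $A$ with kernels in $\mathcal K$. By (2.3), for every quantum state with expectation $\mathbf E_{\rm q}$ and quasi-characteristic function $\Phi(u):=\mathbf E_{\rm q}\mathcal W_u$,

$$\mathbf E_{\rm q}A=c\,\mathbf E_{\rm c}\Big(\Phi(U\omega)\,e^{-\frac i2\omega^{\rm T}(U^{\rm T}\Theta U)^\diamond\omega}\Big).$$

The matrix $U$ is fixed by (5.1). The operator enters only through $c$ and the distributions of the $n+9$ independent entries of $\omega$, none of which depend on the state.

## 6 Lower bounds for the length

The first bound does not use positivity of the factors.

**Theorem 2.** *If the projection onto the vacuum $\Omega$ equals $f_1(Z_1)\cdots f_m(Z_m)$, with bounded Borel functions $f_k$ and arbitrary quadratures $Z_k$, then $m\ge n+3$.*

*Proof.* We first show that a nonzero product $B$ of $n$ such factors has infinite rank. Write $B=f(Z)B'$. Since $B'$ involves at most $n-1$ quadratures, there is a quadrature $Z'$ whose unitary group commutes with $B'$.

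If $Z'$ also commutes with $Z$, the range of $B$ is invariant under this group. It cannot be finite-dimensional, because $Z'$ has no eigenvectors.

Otherwise, after scaling and a canonical transformation, $Z=q_1$ and $Z'=p_1$. Take a partial matrix element of $B$ between two vectors of the remaining modes, chosen so that the resulting operator on $L^2(\mathbb R)$ is nonzero. The corresponding matrix element of $B'$ commutes with translations, so that of $B$ has the form $f(q_1)g(p_1)$ with $g$ bounded. Neither $f$ nor $g$ vanishes almost everywhere.

Let $F$ be a bounded set of positive measure on which $g\ne0$. If $\psi\ne0$ has Fourier transform vanishing outside $F$, then $g(p_1)\psi$ is a nonzero entire function, whence $f(q_1)g(p_1)\psi\ne0$. Such $\psi$ form, together with zero, an infinite-dimensional space. Thus $B$ has infinite rank.

Now suppose $m\le n+2$. Adding identity factors, we may assume $m=n+2$. Since $\Omega$ lies in the range of $f_1(Z_1)$, the zero set of $f_1$ has probability zero under the vacuum distribution of $Z_1$. This distribution is a nondegenerate Gaussian, so $f_1\ne0$ almost everywhere and $f_1(Z_1)$ is injective. The same argument for the adjoint shows that $f_m(Z_m)$ has dense range. Consequently, the product of the $n$ middle factors has rank one, a contradiction. ∎

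By (2.3), only Weyl transforms of finite measures can be randomized. The next theorem shows that this condition is not sufficient, even for measures with a density, whose Weyl transforms are compact [12].

**Theorem 3.** *There is a compactly supported nonnegative $F\in L^1(\mathbb R^n)$ such that $\int F(u)\mathcal W_u\,du$ has no randomization of any finite length.*

*Proof.* With $|\cdot|$ denoting the volume of a set, let

$$F:=\sum_{j\ge1}\frac{\mathbf 1_{E_j}}{j^2|E_j|},\qquad E_j:=\{u:\ 1\le|u|\le1+4^{-j}\}.$$

Suppose (2.3) holds. We may assume $|u_k|=1$. Uniqueness of the measure gives

$$\int_SF(u)\,du\le c\,\mathbf P(U\omega\in S)\quad\text{for all Borel sets }S.\tag{6.1}$$

Partition $\mathbb R$ into half-open intervals of length $2^{-j}$. Call an interval *heavy* for $\omega_k$ if its probability is at least $j^{-3}$. There are at most $j^3$ heavy intervals for each $k$.

The intersection of any line with $E_j$ is covered by two segments of length less than $2\cdot2^{-j}$. Hence, conditionally on the other variables, the event $U\omega\in E_j$ confines $\omega_k$ to at most six intervals. The probability that this event occurs with some $\omega_k$ outside its heavy intervals is therefore at most $6mj^{-3}$.

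If all the variables lie in heavy intervals, then $U\omega$ belongs to a union $T_j$ of at most $j^{3m}$ balls of radius $m2^{-j}$. These balls cover a fraction $O(j^{3m}2^{-j(n-1)})$ of the volume of $E_j$, which tends to zero. For large $j$, (6.1) with $S=E_j\setminus T_j$ gives $\frac12j^{-2}\le6cmj^{-3}$. This is impossible. ∎

## 7 Gaussian randomization of quadratic-exponential functions

Let $\Pi$ be a real positive definite symmetric matrix of order $n$. By Williamson's theorem [13], a linear canonical transformation brings its quadratic form to

$$X^{\rm T}\Pi X=\sum_{k=1}^\nu\lambda_k(q_k^2+p_k^2),\tag{7.1}$$

where $\lambda_k>0$ are the symplectic eigenvalues. This transformation preserves the lengths of randomizations, so we assume (7.1).

We use two known identities. The first is Mehler's formula [14], according to which $e^{-X^{\rm T}\Pi X}$ is a positive multiple of the Weyl transform of the centred Gaussian distribution with covariance

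$$\Sigma=2\operatorname{diag}(\tanh\lambda_k)\otimes I_2.\tag{7.2}$$

In particular, its kernel is Schwartz. The second is the decaying counterpart [3], [4, Eq. (2)] of the factorization in [1]:

$$e^{-\lambda(q^2+p^2)}=e^{-\frac12\tanh(\lambda)q^2}\,e^{-\frac12\sinh(2\lambda)p^2}\,e^{-\frac12\tanh(\lambda)q^2}.\tag{7.3}$$

It provides a randomization of length $3\nu$ with Gaussian variables.

**Theorem 4.** *Let $\Pi\succ0$, and let $\kappa$ be the largest multiplicity among $\lambda_1,\dots,\lambda_\nu$. Every randomization of $e^{-X^{\rm T}\Pi X}$ by Gaussian variables, with arbitrary means and variances, has length $m\ge n+\kappa$. If all the symplectic eigenvalues coincide, the least such length is exactly $3\nu$.*

*Proof.* Write $\omega_k=\mathbf E_{\rm c}\omega_k+\varsigma_k\xi_k$, where the $\xi_k$ are independent standard normal variables. Let $V$ have the columns $\varsigma_ku_k$, and put $H:=(V^{\rm T}\Theta V)^\diamond$.

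By Gaussian integration, the Fourier transform of the measure in (2.3) is

$$\exp\Big(-\tfrac12x^{\rm T}V(I_m+iH)^{-1}V^{\rm T}x+\text{an affine function of }x\Big).$$

Comparison with (7.2), followed by complex conjugation, gives

$$V(I_m+iH)^{-1}V^{\rm T}=\Sigma=V(I_m-iH)^{-1}V^{\rm T}.\tag{7.4}$$

In particular, $V$ has rank $n$.

The matrix $i\Theta\Sigma$ has an eigenvalue $\zeta>0$ with an eigenspace of complex dimension $\kappa$. For $y$ in this eigenspace, put

$$a_\pm:=(I_m\pm iH)^{-1}V^{\rm T}y.$$

By (7.4), $Va_\pm=\Sigma y$. Thus the linear map $y\mapsto a_+-a_-$ takes values in $\ker V$, which has dimension $m-n$.

If $m-n<\kappa$, there is $y\ne0$ with $a_+=a_-=:a$. Then $Ha=0$ and $a=V^{\rm T}y\ne0$, so

$$i(H+V^{\rm T}\Theta V)a=V^{\rm T}(i\Theta\Sigma y)=\zeta a.$$

However, $V^{\rm T}\Theta V$ is antisymmetric, so $H+V^{\rm T}\Theta V$ is strictly upper triangular and has no nonzero eigenvalue. Hence $m\ge n+\kappa$. For $\kappa=\nu$, this bound is attained by (7.3). ∎

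**Corollary.** *Let $\nu\ge10$ and $\lambda>0$. Every shortest randomization of $\exp\big(-\lambda\sum_{k=1}^\nu(q_k^2+p_k^2)\big)$ involves a non-Gaussian random variable.*

*Proof.* Theorem 1 gives length $2\nu+9<3\nu$, which Gaussian variables cannot achieve by Theorem 4. ∎

## 8 Conclusion

Parameter randomization applies to all operators with Schwartz kernels. The least length $m_*(n)$ sufficient for this class satisfies

$$n+3\le m_*(n)\le n+9.$$

We have not determined its exact value. For the operators $e^{-X^{\rm T}\Pi X}$ with $\Pi\succ0$, three variables per mode is the best worst-case count with Gaussian distributions, whereas general distributions require at most two per mode plus nine.

The construction is an existence result. It uses widely separated translations and gives no moment bounds for the random variables. For this reason it does not cover the moment-generating version of the technique, which is needed for the unbounded operator $e^{X^{\rm T}\Pi X}$.

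## Appendix A. Expansion of kernels into product functions

**Lemma 3.** *Let $s_1,\dots,s_\nu,z_1,\dots,z_\nu$ be linear coordinates on $\mathbb R^n$. Every $K\in\mathcal K$ has an expansion (3.3), convergent uniformly and in $L^2$. The functions $h_{kj}$ and $v_{kj}$ are smooth, are supported in intervals of length 2, and satisfy $0\le h_{kj}\le1$ and $\|v_{kj}\|_{C^2}\le1$.*

*Proof.* Take a nonnegative $\phi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\phi(\cdot-l)^2=1$. In the coordinates $\xi=(s,z)$, put $\phi_l(\xi):=\prod_{k=1}^n\phi(\xi_k-l_k)$ for $l\in\mathbb Z^n$. Let $M_l$ be the $C^r$ norm of $K$ on the cube $l+[-1,1]^n$. Covering the cubes by small balls with bounded overlap shows that $\sum_lM_l^\sigma\le C[K]$.

Expanding $\phi_lK$ in a Fourier series on its cube gives

$$K=\sum_{l,b\in\mathbb Z^n}c_{lb}\,\phi_l(\xi)e^{i\pi b^{\rm T}\xi},\qquad|c_{lb}|\le CM_l(1+|b|)^{-r}.$$

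In each variable $s_k$, use the identity

$$e^{i\vartheta}=(1+\cos\vartheta)+i(1+\sin\vartheta)-(1+i).$$

It splits every term into $3^\nu$ products whose factors in the $s_k$ are nonnegative and uniformly bounded. Normalizing the $\nu$ factors in the $z_k$ in $C^2$ costs at most $C(1+|b|)^n$. Absorb the phase of each coefficient into the factor in $z_1$, and denote its modulus by $a_j^{n+1}$. Then

$$\sum_ja_j\le C\sum_lM_l^\sigma\sum_b(1+|b|)^{-(r-n)\sigma}<\infty,$$

because $(r-n)\sigma=n+\frac1{n+1}>n$. Both kinds of convergence follow. ∎

## Appendix B. Slowly decaying positive definite weights

For $g\in C_c^\infty(\mathbb R)$, put $\|g\|_*:=\|(1-\partial_t^2)^rg\|_{L^1}$.

**Lemma 4.** *For every $K\in\mathcal K$, there is a positive even function $w\in C^r(\mathbb R)\cap C^\infty(\mathbb R\setminus\{0\})$, nonincreasing in $|t|$ and vanishing at infinity, with the following properties.*

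*(i) $|w^{(k)}|\le C_kw$ away from the origin for every $k$, and $w(\cdot+R)/w(R)\to1$ in $C^r_{\rm loc}$ as $R\to\infty$.*

*(ii) $w(2t)\ge\frac12w(t)$ and $w(t)w(R)\le2w(0)w(t+R)$ for all real $t,R$.*

*(iii) $w^{-1}\tau_aK\in\mathcal K$ for every $a\in\mathbb R$.*

*(iv) If $g_l\in C_c^\infty$ are Hermitian and $\sum_l\|g_l\|_*\le1$, then $w+\sum_lg_l$ converges uniformly and belongs to $\mathcal P$.*

*Proof.* Let

$$\Lambda(t):=\int_{\mathbb R}\frac{e^{i\omega t}}{(1+\omega^2)^r}\,d\omega.$$

This function is of class $C^{2r-2}$. It is a positive mixture of centred Gaussian functions, so it is positive and decreasing in $|t|$. By residues, it is $e^{-|t|}$ times a polynomial in $|t|$. Hence $|\Lambda^{(k)}|\le C_k\Lambda$ away from the origin. Put

$$w(t):=\sum_{j\ge0}2^{-j}\Lambda(t/L_j),\qquad L_0=1,\quad L_{j+1}\ge2L_j.$$

For $j\ge1$, choose $L_j$ so large that the part of the integral (2.4) over $|t|\ge L_j$ is at most $4^{-j}$.

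(i) We have

$$|w^{(k)}(t)|\le C_k\sum_j2^{-j}L_j^{-k}\Lambda(t/L_j)\le C_kw(t).$$

As $|t|\to\infty$, each term of the series for $w$ is negligible compared with the next one. Since $L_j\to\infty$, it follows that $w^{(k)}=o(w)$ for $k\ge1$. This gives the stated limit.

(ii) Monotonicity of $\Lambda$ gives

$$w(2t)\ge\sum_{j\ge0}2^{-j-1}\Lambda(2t/L_{j+1})\ge\tfrac12w(t).$$

Since $|t+R|\le2\max(|t|,|R|)$, we get $w(t+R)\ge\frac12\min(w(t),w(R))$, which implies the second inequality.

(iii) Within any fixed distance of $[-L_j,L_j]$, the derivatives of $1/w$ up to order $r$ are $O(2^j)$. Therefore

$$[w^{-1}K]\le C\Big([K]+\sum_{j\ge1}2^{(j+1)\sigma}4^{-j}\Big)<\infty.$$

For general $a$, write $w^{-1}\tau_aK=\frac{w(\cdot+a)}{w}\,\tau_a(w^{-1}K)$. The multiplier is bounded in $C^r$ by (i).

(iv) Each $g_l$ has a real spectral density bounded in modulus by $\frac1{2\pi}\|g_l\|_*(1+\omega^2)^{-r}$. The spectral density of $w$ is at least $(1+\omega^2)^{-r}$, because of the term $j=0$. The series of densities therefore converges in $L^1$ to a nonnegative function. ∎
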